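# Kernel Gradient Estimates From Contaminated Associated Observations: The Asymptotic Variance and the Size of Its Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deconvolution kernel estimate of the gradient of the joint density of $p$ consecutive terms of a stationary associated process. The density is bounded, the kernel is smooth with decaying derivatives, and the i.i.d. noise is ordinary smooth of order $\beta>1/2$. We ask at which points the variance formula and the central limit theorem of an independent signal remain valid. For covariances $O(l^{-a})$ and bandwidths of order $n^{-\gamma}$, with $0<\gamma<1/((2\beta+1)p)$, both hold outside a set of Hausdorff dimension at most an explicit number $d$, and everywhere if $d<0$. When $d\ge0$, the dimension $\min(d,p)$ is attained. For $a<1$ we characterize the sets on which they can fail. If $p\ge2$ and $\beta\ge1$, summable covariances give the variance formula everywhere, for every bandwidth tending to zero.

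**Keywords:** deconvolution, gradient, association, long-range dependence, Hausdorff dimension

**AMS Subject classification:** 62G07, 62G20, 60F05

## 1. Introduction

Let $(X_i)$ be a real stationary process, and let $f$ be the density of $(X_1,\dots,X_p)$. We want to estimate $\nabla f(x)$ from
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors are i.i.d., have a known law, and are independent of $(X_i)$. Write $g$ for the density of $(Y_1,\dots,Y_p)$ and $c_l=\operatorname{cov}(X_1,X_{l+1})$. For noise that is ordinary smooth of order $\beta$, put
$$q=(2\beta+1)p.$$

Djeddour and Meddahi (2014, Theorem 8) stated a limit for the variance of the kernel estimate $\nabla\hat f_n(x)$ with bandwidth $h_n$ when $(X_i)$ is associated. They require $\sum_l l^\delta c_l<\infty$ for some $\delta>1+2/p$, and their proof uses bounds on joint densities of higher order. Their statement needs two corrections. The normalization is $nh_n^{q+2}$ rather than $nh_n^{q+1}$, since the change of variables in their Section 5.2 has Jacobian $h_n^p$. Also, the limit is a multiple of the identity rather than of the matrix of ones.

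Fan (1991) obtained the optimal rates for independent data and $p=1$. Masry (1991, 2003) studied the multivariate density for weakly dependent processes, first under mixing and then under association. For $p=1$, Comte, Dedecker and Taupin (2008) split the integrated risk into the usual term and a dependence term that the noise does not amplify. Their bound covers associated inputs with nonsummable covariances. Thuy and Phuong (2023) bounded the integrated risk under association for nonstandard noise. Kulik (2008) obtained pointwise limits for long memory linear processes with $p=1$ by a martingale decomposition, and noted that a multivariate extension would be desirable. We borrow the splitting of Comte et al. and a martingale argument of Kulik's type.

Our aim is to determine where the corrected formula holds, using only covariances to measure dependence. We assume that $f$ is bounded, that $\beta>1/2$, and that the kernel satisfies (A3) below. Suppose that $c_l=O(l^{-a})$ and $h_n\asymp n^{-\gamma}$, with $a>0$ and $0<\gamma<1/q$. The answer is governed by
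$$d=\begin{cases}2p+2-q+(1-a)/\gamma,& a\le1,\\[2pt] 2p+2-qa,& a>1.\end{cases}\tag{1}$$
The variance formula and asymptotic normality hold everywhere if $d<0$. If $d\ge0$, the largest possible Hausdorff dimension of the set where they fail is $\min(d,p)$. For $a<1$ we give a necessary and sufficient condition for a set to consist of such points for some process.

The main tools are a covariance inequality that treats many points at once, and a construction of associated processes whose long memory is concentrated near a prescribed set while $f$ stays fixed and smooth.

**Definition 1** (Esary, Proschan and Walkup, 1967) A family of random variables is *associated* if $\operatorname{cov}(H_1(\xi),H_2(\xi))\ge0$ for every finite subvector $\xi$ and all bounded coordinatewise nondecreasing $H_1,H_2$.

Independent variables are associated. Association is preserved by nondecreasing maps, by unions of independent families, and by limits in distribution (Esary et al., 1967).

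## 2. Notations and Assumptions

### 2.1 Notations

We write $h=h_n$, $N=n-p+1$, $\mathbf X_j=(X_{j+1},\dots,X_{j+p})$ and $\mathbf Y_j=(Y_{j+1},\dots,Y_{j+p})$. The norm $|\cdot|$ is the maximum norm, $\dim$ is Hausdorff dimension, and $C,c$ are positive constants that may change from line to line.

Let $\phi_\epsilon$ be the characteristic function of $\epsilon_1$. For a real kernel $\overline K$, put $\overline\phi_K(t)=\int e^{itu}\overline K(u)\,du$ and
$$\overline W_h(u)=\frac1{2\pi}\int e^{-itu}\frac{\overline\phi_K(t)}{\phi_\epsilon(t/h)}\,dt .$$
With $K(u)=\prod_k\overline K(u_k)$ and $W_h(u)=\prod_k\overline W_h(u_k)$, the density estimate is
$$\hat f_n(x)=\frac1{Nh^p}\sum_{j=0}^{N-1}W_h\Big(\frac{x-\mathbf Y_j}h\Big).$$

**Definition 2** A subset of $\mathbb R^p$ is *$s$-thin* if it is contained in a countable union of sets of the form $\limsup_kA_k$, where $A_k$ is a union of $O(2^{ks})$ cubes of side $2^{-k}$. The implied constant may differ between members of the countable union.

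An $s$-thin set is empty if $s<0$. Otherwise its dimension is at most $s$, because $\sum_k2^{ks}2^{-ks'}<\infty$ for $s'>s$. Conversely, a set of dimension less than $s$ is covered infinitely often by cubes with dyadic sides $\rho_i$ such that $\sum\rho_i^s<\infty$, so it is $s$-thin. Points are $0$-thin, $\mathbb R^p$ is $p$-thin, and countable unions of $s$-thin sets are $s$-thin.

### 2.2 Assumptions

**(A1)** The process $(X_i)$ is strictly stationary, associated and square integrable, $c_l\to0$, and $f$ is bounded.

**(A2)** The function $\phi_\epsilon$ has no zero, and $t^\beta\phi_\epsilon(t)\to B$ as $t\to+\infty$, for some $\beta>1/2$ and some complex $B\ne0$.

**(A3)** The kernel $\overline K$ is of class $C^2$ and has integral one. For some $\delta>0$ we have $\overline K^{(j)}(u)=O(|u|^{-1-\delta})$, $j=0,1,2$. Moreover $(1+|t|)^{\beta+1}\overline\phi_K(t)\in L_1\cap L_2$.

Every Schwartz kernel of integral one satisfies (A3). By (A2), $q>2p$ and $(\epsilon_1,\dots,\epsilon_p)$ has a density $f_\epsilon$. Hence $g=f*f_\epsilon$ is bounded and uniformly continuous. We set
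$$D_j=\frac1{2\pi|B|^2}\int|t|^{2(\beta+j-1)}|\overline\phi_K(t)|^2dt\quad(j=1,2),\qquad \sigma^2(x)=D_1^{p-1}D_2\,g(x).$$

## 3. Some Auxiliary Lemmas

Assumptions (A1)–(A3) are in force throughout this section.

**Lemma 3** (Newman, 1980; Birkel, 1988) *If $\xi$ is an associated square integrable vector and $H_1,H_2$ are $C^1$ functions with bounded partial derivatives, then*
$$|\operatorname{cov}(H_1(\xi),H_2(\xi))|\le\sum_{i,j}\|\partial_iH_1\|_\infty\|\partial_jH_2\|_\infty\operatorname{cov}(\xi_i,\xi_j).$$

**Lemma 4** *For $j=0,1$,*
$$E\,\overline W_h^{(j)}\big((y-\epsilon_1)/h\big)=\overline K^{(j)}(y/h).\tag{2}$$
*As $h\to0$, $G_h=h^{\beta p}\nabla W_h$ converges in $L_2$ to a function $G_0$ with $\int G_0G_0^T=D_1^{p-1}D_2I_p$.*

*Proof.* Fubini's theorem and Fourier inversion give (2). By (A2), $h^\beta/|\phi_\epsilon(t/h)|\le C(1+|t|)^\beta$ for $h\le1$. Also $h^\beta/\phi_\epsilon(t/h)$ tends to $t^\beta/B$ for $t>0$ and to $|t|^\beta/\overline B$ for $t<0$. By Plancherel's theorem and dominated convergence, $h^\beta\overline W_h$ converges in the Sobolev space $H^1$ to a real function $\overline W_0$ with $\|\overline W_0\|_2^2=D_1$ and $\|\overline W_0'\|_2^2=D_2$. Since $\int\overline W_0\overline W_0'=0$, the claim follows by taking products. □

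For the next lemma, put
$$\Phi(u)=\prod_{k=1}^p(1+u_k^2)^{-(1+\delta)/2},\qquad \omega(y,r)=\min\{y^{p/(p+1)},\,y/r^2\},\qquad \bar c_l=\sum_{|j|<p}c_{l+j}.$$
The second half of its proof adapts the smoothing device of Bagai and Prakasa Rao (1991).

**Lemma 5** *Let $x_1,\dots,x_M\in\mathbb R^p$ be at mutual distances at least $r$. Let $L_i$ be $C^1$ functions with $|L_i(u)|+r|\nabla L_i(u)|\le\Phi((u-x_i)/r)$. Then $EL_i(\mathbf X_0)^2\le Cr^p$ and, for $l\ge p$,*
$$\frac1M\sum_{i=1}^M\big|\operatorname{cov}(L_i(\mathbf X_0),L_i(\mathbf X_l))\big|\le C\,\omega(\bar c_l/M,r).$$
*The constant depends only on $p$, $\delta$ and $\|f\|_\infty$.*

*Proof.* The first bound holds because $f$ is bounded.

The open cubes of side $r$ centred at the $x_i$ are disjoint, and $\Phi((u-\cdot)/r)$ varies by a bounded factor on each. Comparison with an integral gives $\sum_i\Phi((u-x_i)/r)\le C$. Similarly, if $Q$ is a cube with centre $z$ and side $w\ge r$, then
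$$\sum_{x_i\in Q}\Phi\Big(\frac{u-x_i}r\Big)\le Cr^{-p}\int_{|y-z|\le w}\Phi\Big(\frac{u-y}r\Big)dy\le C\,\Phi_Q(u),\qquad \Phi_Q(u)=\Phi\Big(\frac{u-z}w\Big).\tag{3}$$
For the last inequality, factor the integral, including $r^{-p}$, over the coordinates. The $k$th factor is bounded, and it is at most $C(w/r)(r/|u_k-z_k|)^{1+\delta}$ when $|u_k-z_k|\ge2w$.

Let $\Sigma$ be the sum of the absolute covariances, and let $s_i$ be the sign of the $i$th covariance. For $e\in\{-1,1\}^M$, the functions $H_1=\sum e_iL_i$ and $H_2=\sum e_is_iL_i$ have partial derivatives bounded by $C/r$. The average over $e$ of $\operatorname{cov}(H_1(\mathbf X_0),H_2(\mathbf X_l))$ equals $\Sigma$. Lemma 3 therefore gives
$$\Sigma\le C\bar c_l/r^2.\tag{4}$$

Put $w=(\bar c_l/M)^{1/(2p+2)}$. If $w\le r$, then (4) is the assertion. If $w>r$, partition $\mathbb R^p$ into a grid of cubes of side $w$, and keep the at most $M$ cubes $Q$ that contain some $x_i$. Use (3), and then apply (4) at scale $w$ to the functions $\Phi_Q$. This gives
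$$\Sigma\le CMr^{2p}+C\sum_QE\big[\Phi_Q(\mathbf X_0)\Phi_Q(\mathbf X_l)\big]\le CMw^{2p}+C\bar c_l/w^2\le CM(\bar c_l/M)^{p/(p+1)}.\qquad□$$

**Lemma 6** *Suppose that $h\to0$, $nh^p\to\infty$ and $J_n\to J$ in $L_1(\mathbb R^p)$. Put $\Gamma_j=h^{-p}J_n((x-\mathbf Y_j)/h)$. Then $N^{-1}\sum_{j<N}\Gamma_j\to g(x)\int J$ in $L_1$, and $N^{-1}E\max_{j<N}|\Gamma_j|\to0$.*

*Proof.* Replacing $J_n$ by another function $J'$ changes each $\Gamma_j$ by at most $\|f\|_\infty\|J_n-J'\|_1$ in $L_1$. We may thus assume that $J_n=J$ is bounded. The second claim is then immediate, and $E\Gamma_j\to g(x)\int J$.

Given $X=(X_i)$, the $\Gamma_j$ are $(p-1)$-dependent, and $E\Gamma_j^2\le Ch^{-p}$. So their average differs from its conditional mean by $O((Nh^p)^{-1/2})$ in $L_2$. That conditional mean is $N^{-1}\sum_j\varphi_h(x-\mathbf X_j)$, where
$$\varphi_h=h^{-p}J(\cdot/h)*f_\epsilon\to\Big(\int J\Big)f_\epsilon\quad\text{in }L_1.$$
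Since $f$ is bounded, we may replace $\varphi_h$, with arbitrarily small error in $L_1$, by a fixed compactly supported $C^1$ function. For such a function, the variance of the average tends to zero by Lemma 3 and $c_l\to0$. □

## 4. Main Results

### 4.1 Decomposition of $\nabla\hat f_n(x)$

Put
$$T_n(x)=\sqrt{Nh^{q+2}}\,\big(\nabla\hat f_n(x)-E\nabla\hat f_n(x)\big),\qquad R_n(x)=E[T_n(x)\mid X].$$
By (2), conditioning on $X$ replaces $W_h$ and $\mathbf Y_j$ by $K$ and $\mathbf X_j$. In particular, the bias depends on the process only through $f$, and
$$R_n(x)=\frac{h^{q/2-p}}{\sqrt N}\sum_{j<N}\Big\{\nabla K\Big(\frac{x-\mathbf X_j}h\Big)-E\,\nabla K\Big(\frac{x-\mathbf X_j}h\Big)\Big\}.\tag{5}$$
We study the two properties
$$nh_n^{q+2}\operatorname{var}\nabla\hat f_n(x)\to\sigma^2(x)I_p,\tag{V}$$
$$T_n(x)\Rightarrow\mathcal N(0,\sigma^2(x)I_p).\tag{N}$$
The *exceptional set* $\mathcal E$ is the set of $x$ at which (V) fails.

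### 4.2 Main Results

**Proposition 7** *Assume (A1)–(A3) and $h_n\to0$.*

*(i) Uniformly in $x$, $\operatorname{var}T_n(x)=\sigma^2(x)I_p+\operatorname{var}R_n(x)+o(1)$. Thus (V) holds if and only if $R_n(x)\to0$ in $L_2$.*

*(ii) If $nh_n^p\to\infty$, then (N) holds if and only if $R_n(x)\to0$ in probability. In particular, (V) implies (N).*

**Theorem 8** *Assume (A1)–(A3) and*
$$\sum_lc_l^{\tau}<\infty,\qquad\text{where }\tau=\min\Big\{1,\frac q{2p+2}\Big\}.$$
*Then (V) holds uniformly on $\mathbb R^p$ for every sequence $h_n\to0$. If also $nh_n^p\to\infty$, then (N) holds at every point.*

Since $\tau>p/(p+1)$, the covariance condition of Djeddour and Meddahi implies this one. For $p\ge2$ and $\beta\ge1$ we have $\tau=1$, so summability is enough.

For the remaining results, fix a noise law, a kernel and bandwidths such that
$$\text{(A2) and (A3) hold},\qquad h_n\asymp n^{-\gamma},\qquad0<\gamma<1/q.$$
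For $a>0$, let $\mathcal P_a$ be the class of processes that satisfy (A1) and $c_l=O(l^{-a})$. Let $d$ be given by (1).

**Theorem 9** *For every process in $\mathcal P_a$, both (V) and (N) hold outside $\mathcal E$. The set $\mathcal E$ is $d$-thin if $a\ne1$, and $s$-thin for every $s>d$ if $a=1$. Thus $\dim\mathcal E\le d$ when $d\ge0$. When $d<0$, $\mathcal E$ is empty and (V) holds uniformly on $\mathbb R^p$.*

**Theorem 10** *Let $A\subset\mathbb R^p$ satisfy one of the following conditions:*

*(a) $a\le1$ and $A$ is $d$-thin;*

*(b) $a>1$ and $A$ is a countable union of sets of dimension less than $d$;*

*(c) $a>1$, $d=0$ and $A$ is a single point.*

*Then some process in $\mathcal P_a$ violates both (V) and (N) at every point of $A$. Its density $f$ does not depend on $A$, is positive, and has bounded derivatives of all orders. The densities of $(\mathbf X_0,\mathbf X_l)$, $l\ge p$, are uniformly bounded.*

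So neither smoothness of $f$ nor bounds on these joint densities can improve the dimension bound.

**Corollary 11**

*(i) Property (V) holds everywhere for all processes in $\mathcal P_a$ if and only if $d<0$.*

*(ii) If $d\ge0$, the maximum of $\dim\mathcal E$ over $\mathcal P_a$ is $\min(d,p)$.*

*(iii) Suppose that $p\ge2$ or $\beta\ge1$. Then (V) holds almost everywhere for all processes in $\mathcal P_a$ if and only if $d<p$. If $d\ge p$, it can fail at every point.*

*(iv) If $a<1$, a set is contained in the exceptional set of some process in $\mathcal P_a$ if and only if it is $d$-thin.*

*All four statements remain true with (N) in place of (V).*

### 4.3 Special Cases of the Main Results

Take $p=2$ and the Gaussian kernel. For standard exponential errors, $\beta=1$ and $|B|=1$, so (V) reads
$$nh_n^8\operatorname{var}\nabla\hat f_n(x)\to\frac{3g(x)}{32\pi}\,I_2 .$$
For Laplace errors, $\beta=2$. Choosing $h_n$ to balance the variance against a squared bias of order $h_n^4$, we obtain the following guarantees over $\mathcal P_a$.

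| Errors | $h_n$ | Everywhere iff | Almost everywhere iff | Largest $\dim\mathcal E$ in between |
|---|---|---|---|---|
| Exponential | $n^{-1/12}$ | $a>1$ | $a>5/6$ | $12-12a$ |
| Laplace | $n^{-1/16}$ | $a>3/4$ | $a>5/8$ | $12-16a$ |

## 5. Proof of Main Results

### 5.1 Proof of Proposition 7

Put $\zeta_j=h^{-p/2}G_h((x-\mathbf Y_j)/h)$, so that $T_n=N^{-1/2}\sum_j(\zeta_j-E\zeta_j)$. By Lemma 4 and the uniform continuity of $g$,
$$E\zeta_j\zeta_j^T=\int G_h(u)G_h(u)^Tg(x-hu)\,du\to\sigma^2(x)I_p$$
uniformly in $x$.

Let $\mathcal F_t=\sigma(X,\epsilon_i:i\le t)$ and $\rho_j=E[\zeta_j\mid\mathcal F_{j+p-1}]$. By (2), this conditioning replaces $\overline W_h$ by $\overline K$, and $Y_{j+p}$ by $X_{j+p}$, in the last factor. The vector $(Y_{j+1},\dots,Y_{j+p-1},X_{j+p})$ has a density bounded by $\|f\|_\infty$. Hence $E|\rho_j|^2\le Ch^{2\beta}$.

The variables $\Delta_j=\zeta_j-\rho_j$ are martingale differences, and
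$$T_n-R_n=N^{-1/2}\sum_j\Delta_j+N^{-1/2}\sum_j\big(\rho_j-E[\rho_j\mid X]\big).\tag{6}$$
Terms of the last sum are orthogonal when their indices differ by at least $p$. The last term of (6) is therefore $O(h^\beta)$ in $L_2$. Consequently $\operatorname{var}(T_n-R_n)\to\sigma^2(x)I_p$ uniformly in $x$. Since $T_n-R_n$ is orthogonal to $R_n$, part (i) follows.

For (ii), we use the martingale central limit theorem in the following form (McLeish, 1974; Hall and Heyde, 1980, Chapter 3). If $\xi_{n,j}$ is an array of martingale differences with $E\max_j\xi_{n,j}^2\to0$, and $\sum_j\xi_{n,j}^2$ tends in probability to a constant $v$, then $\sum_j\xi_{n,j}\Rightarrow\mathcal N(0,v)$.

Fix $\lambda\in\mathbb R^p$, and put $\xi_{n,j}=N^{-1/2}\lambda^T\Delta_j$ and $v=\sigma^2(x)\lambda^T\lambda$. Lemma 6 with $J_n=(\lambda^TG_h)^2$, together with $E|\rho_j|^2\to0$, gives both hypotheses. They remain true, as does the martingale property, after conditioning on any events $\Omega_n\in\sigma(X)$ with $\inf_nP(\Omega_n)>0$. The same holds along subsequences. By (6), it follows that
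$$E\big[e^{i\lambda^T(T_n-R_n)}\mid X\big]\to e^{-v/2}\quad\text{in probability}.$$
Indeed, otherwise we could take for $\Omega_n$, along a subsequence, an event on which the real or imaginary part of the difference has a fixed sign and stays away from zero.

Since $R_n$ is a function of $X$, we obtain $Ee^{i\lambda^TT_n}=e^{-v/2}Ee^{i\lambda^TR_n}+o(1)$. This proves (ii). □

### 5.2 Proof of Theorem 8

Let $x_1,\dots,x_M$ be at mutual distances at least $r$. Let $n_1,\dots,n_M\le n$ be sample sizes with $h_{n_i}\asymp r$. By (A3), the functions $(\partial_kK)((x_i-\cdot)/h_{n_i})$ satisfy the hypothesis of Lemma 5 up to a constant factor. Expand the variance of (5) over lags, using the second moment bound of that lemma for lags below $p$. Since $\omega(\cdot,r)$ is subadditive,
$$\frac1M\sum_{i=1}^ME|R_{n_i}(x_i)|^2\le Cr^{q-p}+Cr^{q-2p}\sum_{l=1}^n\omega(c_l/M,r).\tag{7}$$

Take $M=1$ and $r=h\le1$. We claim that $h^{q-2p}\omega(c_l,h)\le c_l^\tau$. If $q\ge2p+2$, use $\omega(c_l,h)\le c_l/h^2$. Otherwise, bound the minimum by the geometric mean that gives weight $q/2-p$ to $c_l/h^2$.

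For each fixed $l$ we also have $h^{q-2p}\omega(c_l,h)\le h^{q-2p}c_l^{p/(p+1)}\to0$. By dominated convergence, $\sup_xE|R_n(x)|^2\to0$. Proposition 7 completes the proof. □

### 5.3 Proof of Theorem 9

Since $nh_n^p\to\infty$, (N) holds outside $\mathcal E$. Fix $\varepsilon>0$, and put $r=2^{-k}$. Let $E_k(\varepsilon)$ be the set of $x$ such that $E|R_n(x)|^2>\varepsilon$ for some $n\in[2^{k/\gamma},2^{(k+1)/\gamma})$. By Proposition 7,
$$\mathcal E=\bigcup_{j\ge1}\limsup_kE_k(1/j).$$
Suppose that $E_k(\varepsilon)$ contains $M\ge1$ points at mutual distances at least $r$. For large $k$, (7) gives
$$\varepsilon\le Cr^{q-2p}\sum_{1\le l\le Cr^{-1/\gamma}}\omega(l^{-a}/M,r).\tag{8}$$

*Case $a\le1$.* We use $\omega(y,r)\le y/r^2$. For $a<1$, (8) gives $M\le C_\varepsilon r^{q-2p-2-(1-a)/\gamma}=C_\varepsilon r^{-d}$. For $a=1$, it gives $M\le C_\varepsilon kr^{-d}$.

*Case $1<a<1+1/p$.* Define $l_0>0$ by $l_0^{-a}=Mr^{2p+2}$. The sum in (8) is at most
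$$\sum_{l\le l_0}(l^{-a}/M)^{p/(p+1)}+\sum_{l>l_0}\frac{l^{-a}}{Mr^2}\le Cl_0r^{2p}.$$
Hence $l_0\ge c\varepsilon r^{-q}$, that is, $M\le C_\varepsilon r^{qa-2p-2}=C_\varepsilon r^{-d}$.

*Case $a\ge1+1/p$.* Here $d<0$, because $q>2p$. Choose $a'\in(1,1+1/p)$ with $qa'>2p+2$. The preceding case, applied with $a'$, shows that $E_k(\varepsilon)$ is empty for large $k$.

The cubes of side $2r$ centred at a maximal separated subset cover $E_k(\varepsilon)$. This proves the assertions on thinness. If $d<0$, then $E_k(\varepsilon)$ is eventually empty in all cases, which gives uniformity. □

### 5.4 Proof of Theorem 10

**First part: a family of associated processes.**

The function $\partial_p^2K$ is continuous and not identically zero. Choose $u_0\ne0$ and $0<\kappa<|u_0|/2$ such that it has no zero on $\{|u-u_0|\le2\kappa\}$. Fix a smooth function $\psi\ge0$, not identically zero, supported in $\{|u+u_0|\le\kappa\}$.

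Consider a countable family of parameters $(z_i,n_i,\theta_i,m_i)$, where $z_i\in\mathbb R^p$, $r_i=h_{n_i}\le1$, $\theta_i>0$ and $1\le m_i\le n_i$. Put $\psi_i(y)=\theta_ir_i\,\psi((y-z_i)/r_i)$. We require
$$\sum_i\theta_i\,1\{y\in\operatorname{supp}\psi_i\}\le\theta_0\qquad\text{for all }y,\tag{9}$$
where $\theta_0$ is a small constant depending only on $p$ and $\psi$. Then $\sum_i(|\psi_i|+|\nabla\psi_i|)\le C\theta_0$.

Take the following mutually independent ingredients:

- a stationary process $V_t=V_{t-1}/2+\xi_t$ with i.i.d. standard normal innovations;
- i.i.d. variables $U_t$, uniform on $(0,1)$;
- for each $i$, a process $(Z_{i,t})_t$ with values $\pm1$. Its subsequences along the $p$ residue classes modulo $p$ are independent stationary Markov chains, each changing sign with probability $1/(2m_i)$ at every step.

Thus $EZ_{i,t}=0$, and $EZ_{i,0}Z_{i,l}$ equals $(1-1/m_i)^{|l|/p}$ if $p$ divides $l$ and $0$ otherwise.

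Let $V_t'=(V_{t-p+1},\dots,V_{t-1})$, which is empty if $p=1$. Let $\Lambda$ be the logistic distribution function and $\chi=\Lambda'$, so that $|\chi'|\le\chi$. Define
$$F_t(v)=\tfrac12\,1\{v\ge V_t\}+\tfrac12\Lambda(v-V_t)-\chi(v-V_t)\sum_iZ_{i,t}\,\psi_i(V_t',v).$$
For small $\theta_0$, this is the distribution function of a law $\nu_t$ with an atom of mass $1/2$ at $V_t$. The rest of $\nu_t$ has a density between $\frac14\chi(v-V_t)$ and $\frac34\chi(v-V_t)$. Put $X_t=F_t^{-1}(U_t)$. This process is strictly stationary and square integrable. Given $(V,Z)$, its terms are independent with laws $\nu_t$.

*Association.* First let the family be finite, and consider $X_1,\dots,X_n$. Each $X_t$ is nondecreasing in $U_t$ and in every $Z_{i,t}$. Let $y$ be one of the independent variables $V_{2-p},\xi_{3-p},\dots,\xi_n$. For $0\le j<p$,
$$0\le\partial V_{t-j}/\partial y\le2^j\,\partial V_t/\partial y .$$
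The derivative in $y$ of the continuous part of $F_t(v)$ is therefore at most
$$-\big(\tfrac12-C\theta_0\big)\chi(v-V_t)\,\partial V_t/\partial y\le0.$$
The jump part is also nonincreasing in $y$. So $X_t$ is nondecreasing in $y$.

Each step of a chain can be written as a nondecreasing function of the previous state and an independent uniform variable. Hence $Z$ is associated, and so is $X$. For an infinite family, the functions $F_t$ built from finite subfamilies converge, and so do their inverses. Association passes to the limit.

*Densities.* The vectors $(Z_{i,t})_i$ at $p$ consecutive times are independent and centred. Hence $\mathbf X_0$ has the law of $(V_t+\eta_t)_{1\le t\le p}$, where the $\eta_t$ are i.i.d., independent of $V$, with distribution function $\frac12 1_{[0,\infty)}+\frac12\Lambda$. So $f$ is a fixed convolution of a nondegenerate Gaussian density, and it has the stated properties.

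Moreover, $\nu_t$ is at most $3/2$ times the conditional law of $V_t+\eta_t$ given $V$. Any finite set of distinct terms of $V$ has a joint density bounded by $1$. The densities of $(\mathbf X_0,\mathbf X_l)$, $l\ge p$, are thus bounded by $(3/2)^{2p}$.

*Covariances.* We have $E[X_t\mid V,Z]=V_t+\sum_iZ_{i,t}\mu_{i,t}$, where
$$\mu_{i,t}=\int\chi(v-V_t)\,\psi_i(V_t',v)\,dv .$$
The variable $\mu_{i,t}$ lies in $[0,C\theta_ir_i^2]$, and it vanishes unless $V_t'$ lies in a fixed cube of side $Cr_i$. For $l\ge p$, the vector $(V_0',V_l')$ has a density bounded by $1$, so $E\mu_{i,0}\mu_{i,l}\le C\theta_i^2r_i^{2p+2}$. It follows that, for $l\ge1$,
$$c_l\le C2^{-l}+C\sum_i\theta_i^2\,r_i^{2p+2}\,e^{-l/(pm_i)}.\tag{10}$$

**Second part: a criterion for failure.**

We show that $R_n(x)$ does not tend to zero in probability if, along some sequence of indices $i$,
$$n_i\to\infty,\qquad|x-z_i|\le\kappa r_i,\qquad\inf_i\theta_i^2\,r_i^q\,m_i>0.\tag{11}$$
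Fix such an index and take $n=n_i$, so that $h=r_i$. Constants may now depend on $x$. Put $L_j=(\partial_pK)((x-\mathbf X_j)/h)$. Let $\Theta(Z)$ be the conditional expectation, given $Z$, of the last coordinate of $R_n(x)$.

Given $Z$, the variable $L_j$ depends only on the pairs $(V_t,U_t)$ with $j-p+2\le t\le j+p$. The maximal correlation of a bivariate normal pair equals its absolute correlation (Gebelein, 1941). By the Markov property, the past and future of $V$ at distance $l$ therefore have maximal correlation $2^{-l}$. Since $EL_j^2\le Ch^p$, we get
$$E\operatorname{var}\Big(\sum_jL_j\Bigm| Z\Big)\le CNh^p .$$
So the last coordinate of $R_n(x)$ differs from $\Theta(Z)$ by $O(h^{(q-p)/2})$ in $L_2$. It suffices to show that $\Theta(Z)$ does not tend to zero in probability.

With $K_k=\overline K$ for $k<p$ and $K_p=\overline K'$, we have
$$E[L_j\mid V,Z]=\prod_{k=1}^p\int K_k\Big(\frac{x_k-v}h\Big)\,\nu_{j+k}(dv).\tag{12}$$
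The measure $\nu_t$ is affine in $Z_{i,t}$. The coefficient of $Z_{i,t}$ is the signed density
$$\pi_t(v)=-\partial_v\big[\chi(v-V_t)\psi_i(V_t',v)\big],\qquad\text{and}\qquad E\!\int|\pi_t|\le C\theta_ih^p.$$

Let $Z^*$ be obtained from $Z$ by changing the sign of $Z_{i,t}$ for all $t\in p\mathbb Z$. Then $Z^*$ has the same law as $Z$. Each window $\{j+1,\dots,j+p\}$ contains exactly one multiple of $p$, so
$$\Theta(Z)-\Theta(Z^*)=2N^{-1/2}h^{q/2-p}S,\qquad S=\sum_{t\in p\mathbb Z,\ p\le t\le n}b_tZ_{i,t}.$$
Here $b_t$ is the sum, over the windows containing $t$, of the expectation over $V$ of (12) with $\nu_t$ replaced by $\pi_t(v)\,dv$. It depends on $Z$ only through the other residue classes.

We estimate $b_t$ uniformly in those variables. Every factor of (12) is bounded. The absolutely continuous part of any $\nu_u$ contributes $O(h)$ to its factor. If $u>t$, the atom of $\nu_u$ contributes in absolute value $O(h)$ on average given $(V_s)_{s\le t}$, because the conditional density of $V_u$ is bounded. Also, $\pi_t$ depends only on $(V_s)_{s\le t}$.

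Up to $O(\theta_ih^{p+1})$, therefore, only the window ending at $t$ contributes, with atoms in its first $p-1$ factors. Integration by parts in $v$ gives
$$b_t=-2^{1-p}\theta_i\int(\partial_p^2K)\Big(\frac{x-y}h\Big)\,\psi\Big(\frac{y-z_i}h\Big)\,\varrho(y)\,dy+O(\theta_ih^{p+1}).$$
Here $\varrho$ is the density of $(V_t',V_t+\eta)$ for an independent logistic variable $\eta$; it is continuous and positive. On the support of the integrand, $|(x-y)/h-u_0|\le2\kappa$. Hence, for large $n_i$, all the $b_t$ have the same sign and $|b_t|\ge c\theta_ih^p$.

Now condition on the other residue classes. Since $m_i\le n$, the correlations of the chain give
$$ES^2\ge c\,\theta_i^2h^{2p}\,nm_i.$$
For $t_1\le t_2\le t_3\le t_4$ in $p\mathbb Z$,
$$EZ_{i,t_1}Z_{i,t_2}Z_{i,t_3}Z_{i,t_4}=E[Z_{i,t_1}Z_{i,t_2}]\,E[Z_{i,t_3}Z_{i,t_4}],$$
because the sign changes are independent. All pair correlations are nonnegative, so $ES^4\le3(ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,
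$$|\Theta(Z)-\Theta(Z^*)|^2\ge c\,\theta_i^2h^qm_i .$$
By (11), the right side is bounded away from zero. As $\Theta(Z)$ and $\Theta(Z^*)$ have the same law, neither tends to zero in probability. By Proposition 7, once (A1) is verified, both (N) and (V) fail at $x$.

**Third part: choice of the parameters.**

For large $k$, put $n_k=\lceil2^{k/\gamma}\rceil$ and $r_k=h_{n_k}\asymp2^{-k}$. Define
$$(m_k,\ell_k)=(n_k,\,1)\ \text{ in case (a)},\qquad(m_k,\ell_k)=\big(k^4r_k^{-q},\,k^{-4(a-1)}\big)\ \text{ in case (b)}.$$
Since $\gamma<1/q$, in both cases we have, for large $k$,
$$1\le m_k\le n_k,\qquad\sum_k(r_k^qm_k)^{-1/2}<\infty,\qquad\ell_k\,r_k^{2p+2-q-d}\asymp m_k^{1-a}.\tag{13}$$

In case (b), each set in the union is $s$-thin for some $s<d$. So in both cases there are finite sets $P_{j,k}\subset\kappa r_k\mathbb Z^p$ with the following two properties:

- $\#P_{j,k}\le C_j\ell_kr_k^{-d}$;
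- for each $x\in A$ there is a $j$ such that $x$ is within distance $\kappa r_k$ of $P_{j,k}$ for infinitely many $k$.

For each $j$, $k$ and $z\in P_{j,k}$, include in the family the parameter
$$\big(z,\ n_k,\ w_j(r_k^qm_k)^{-1/2},\ m_k\big).$$
Choose the weights $w_j>0$ so that $\sum_jw_j$ is small and $\sum_jC_jw_j^2<\infty$. For fixed $(j,k)$, at most $3^p$ of the supports contain a given point. Thus (9) follows from (13). Condition (11) holds at every $x\in A$, with $\theta_i^2r_i^qm_i=w_j^2$.

By (10) and (13),
$$c_l\le C2^{-l}+C\sum_km_k^{-a}e^{-l/(pm_k)}=O(l^{-a}).\tag{14}$$
The last step holds because every interval $[y,2y]$ contains a bounded number of the $m_k$. So the process belongs to $\mathcal P_a$.

In case (c), with $A=\{x\}$, take the parameters $(x,n_k,w,m_k)$ with $m_k=r_k^{-q}$ and a small constant $w$. The $k$th support lies in the shell
$$\tfrac12|u_0|r_k\le|y-x|\le\tfrac32|u_0|r_k .$$
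These shells have bounded overlap, so (9) holds. Condition (11) is clear. Finally, $d=0$ gives $r_k^{2p+2}=m_k^{-a}$, so (14) holds again. □

### 5.5 Proof of Corollary 11

Theorem 9 gives all the positive assertions, and Theorem 10 gives their converses for both (V) and (N).

For (i), take $A$ to be a point. For (ii) with $0<d\le p$, take a countable union of sets whose dimensions increase strictly to $d$. Take a point if $d=0$, and $\mathbb R^p$ if $d>p$.

For (iii), if $a>1$ then $d<2-(2\beta-1)p\le p$ under the stated hypothesis. Hence $d\ge p$ forces $a\le1$, and case (a) applies to $A=\mathbb R^p$. Part (iv) is case (a) combined with Theorem 9. □

## 6. Conclusion

Under (A1)–(A3), with covariances $O(l^{-a})$ and bandwidths of order $n^{-\gamma}$, $0<\gamma<1/q$, the number $d$ in (1) gives the sharp size of the set where the variance formula and asymptotic normality of the gradient estimate can fail. For $a<1$, we have identified the sets on which failure is possible. For $a\ge1$, we have found their maximal dimension but not a full description. In particular, validity almost everywhere is left undecided in the boundary case $p=d=1$, $1/2<\beta<1$.
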